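\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ct}{\mathcal{T}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\cg}{\mathcal{G}}
\newcommand{\ce}{\mathcal{E}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\pr}{\mathrm{pr}}

\begin{document}

\title{The Excess Download of Linear Semantic Private Information Retrieval with Colluding Servers:\\ A Threshold at $T=N/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider semantic private information retrieval of $K$ messages from $N$ servers, any $T$ of which may collude. The known capacity-achieving scheme assumes that the message lengths are multiples of $N^K$. We determine, up to a factor polynomial in $K$, the worst-case number of additional symbols that a zero-error linear scheme must download when this assumption is removed. Fix $N$ and $T$, and a field with at least $\binom NT+2$ elements. If $T\le N/2$, a constant number of additional symbols per distinct message length is enough. If $T>N/2$, the worst-case excess lies between $\Omega(K^{-9/2}(2T/N)^K)$ and $O((2T/N)^K)$. The lower bound holds over every finite field, for arbitrarily long messages, and for the expected download with variable-length answers. For $T>N/2$ and widely separated length classes, we also find how the excess depends on the class sizes.
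\end{abstract}

\section{Introduction}
Private information retrieval (PIR), which originates in \cite{chor}, lets a user obtain one of $K$ messages from $N$ replicated servers while hiding its index. In \cite{c_pir}, the capacity $C_{PIR}$ was found for messages of a common length $L$, and in \cite{c_tpir}, the result was extended to $T$ colluding servers (TPIR). Both schemes use blocks of $N^K$ symbols. In \cite{arbitrary}, it was shown that this restriction is harmless without collusion: for every $L$, the optimal worst-case download is $\lceil L/C_{PIR}\rceil$. In \cite{tsc}, variable-length answers were used to reach $C_{PIR}$ with $L=N-1$. Under collusion, the work on message lengths concerns exact attainment of the capacity. In \cite{zx}, the smallest length for linear schemes with fixed-length answers was found to be $N(N/\gcd(N,T))^{K-2}$. In \cite{dpkk}, a lower bound of $N-T$ was given for uniformly decomposable schemes.

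In semantic PIR \cite{sem}, the lengths $L_1\ge\dots\ge L_K$ are part of the problem and are not chosen by the designer. In \cite{nau}, the capacity of its $T$-colluding version (Sem-TPIR) was shown to be $\E[L]/D_0(\bL)$, where
\begin{align}
D_0(\bL)=L_1+\frac TN L_2+\dots+\Big(\frac TN\Big)^{K-1}L_K .
\end{align}
To make its numbers of downloaded sums integers, \cite{nau} takes all lengths to be multiples of $N^K$. For other lengths, zero padding can add order $N^K$ symbols to $D_0$. For equal lengths, using the blocks of \cite{zx} and retrieving the remainder with the scheme of \cite{fghk} reduces this to $O((T/\gcd(N,T))^K)$, which is exponential unless $T$ divides $N$. In view of \cite{arbitrary}, one might expect that a better scheme always comes within a few symbols of $D_0$. To our knowledge, no lower bound on the excess that grows with $K$ was known.

We show that, for linear schemes over large enough fields, the answer depends on whether a majority can collude. The worst-case excess is at most linear in $K$ when $T\le N/2$. It is $(2T/N)^K$, up to a polynomial factor, when $T>N/2$. The converse shows that the queries of any nearly optimal linear scheme are close to a product structure whose components must have nearly integer dimensions. The rounding errors of exponentially many components then add up. The proof of this last fact uses an argument of Razborov \cite{razborov} from circuit complexity.

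\section{Problem Formulation}
Let $1\le T<N$, $K\ge2$ and $r=T/N$. The messages $W_j\in\F_q^{L_j}$, $j\in[K]$, are independent and uniform, with $L_1\ge\dots\ge L_K\ge1$. To retrieve $W_\theta$, the user sends a query $Q_n^{[\theta]}$ to server $n$. The queries are independent of the messages. In a \emph{linear} scheme, the answer is
\begin{align}
A_n^{[\theta]}=\sum_{j=1}^K G_{n,j}W_j,\qquad G_{n,j}\in\F_q^{D_n\times L_j},
\end{align}
where $D_n$ and the $G_{n,j}$ are arbitrary functions of $Q_n^{[\theta]}$. We require zero-error decoding and privacy,
\begin{align}
H\big(W_\theta\,|\,A^{[\theta]}_{[N]},Q^{[\theta]}_{[N]}\big)=0,\qquad Q^{[\theta]}_{\ct}\sim Q^{[\theta']}_{\ct},
\end{align}
for all $\theta,\theta'$ and $\ct$. Throughout, $\ct$ denotes a set of $T$ servers. For positive priors, these are the constraints of \cite{nau}. By privacy, the expectation of $D=\sum_nD_n$ does not depend on $\theta$, so the priors play no further role. The \emph{excess download} is
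\begin{align}
\gamma(\bL)=\inf\E[D]-D_0(\bL),
\end{align}
where the infimum is over linear schemes. Thus, the supremum of the linear rates at lengths $\bL$ is $\E[L]/(D_0(\bL)+\gamma(\bL))$.

The positive constants $c,C$, and those in $O(\cdot)$, depend only on $N$ and $T$. We write $\|x\|$ for the distance from $x$ to the nearest integer, and we define
\begin{align}
q_0=\binom NT+2,\qquad d_i=\frac1N\sum_{j=i}^Kr^{j-i}L_j,\qquad e_i=d_i-d_{i+1},
\end{align}
with $d_{K+1}=0$. Note that $e_K=L_K/N$ and $e_i=(L_i-L_{i+1})/N+re_{i+1}>0$.

\begin{remark}
As in \cite{zx}, lengths are counted in symbols of the field over which the scheme is linear. Splitting the symbols over a subfield multiplies all lengths and can remove the excess. Our lower bounds make no claim about schemes that are not $\F_q$-linear.
\end{remark}

\section{Main Results}
\begin{theorem}\label{t1}
Let $q\ge q_0$. If $T\le N/2$, then $\gamma(\bL)\le Cg$ for every $\bL$ with $g$ distinct lengths. If $T>N/2$, then
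\begin{align}
cK^{-9/2}\Big(\frac{2T}N\Big)^K\le\sup_{\bL}\gamma(\bL)\le C\Big(\frac{2T}N\Big)^K .
\end{align}
The upper bounds are achieved with fixed-length answers. The lower bound holds for every $q$, and it is met by arbitrarily large equal lengths.
\end{theorem}

The lower bound comes from the following converse for individual length vectors.

\begin{theorem}\label{t2}
Let $T\ge2$ and let $q$ be arbitrary. Let $1\le s\le k<b\le K$ and suppose that $L_{b-k+1}=\dots=L_b$. Then
\begin{align}\label{main}
\gamma(\bL)\ge c\,k^{-4}\,r^b\binom ks\|x\|,\qquad\text{where } x=e_b(1-r)^{s-1}r^{k-s}.
\end{align}
\end{theorem}

We say that $\bL$ has \emph{profile} $(k_1,\dots,k_g)$ if exactly $k_i$ messages, called class $i$, have the $i$th largest of its $g$ distinct lengths. Put $b_i=k_1+\dots+k_i$ and $b_0=0$. We call $\bL$ \emph{$\rho$-separated} if $L_K\ge\rho$ and $L_{b_i}\ge\rho L_{b_{i+1}}$ for all $i<g$.

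\begin{theorem}\label{t3}
Let $T>N/2$ and $q\ge q_0$, and let $\rho$ be sufficiently large in terms of $N$ and $K$. Over the $\rho$-separated vectors with a given profile,
\begin{align}
cK^{-9/2}\,\Phi\le\sup_{\bL}\gamma(\bL)\le Cg\,\Phi,\qquad\text{where }\Phi=\max_{i\in[g]}\,2^{k_i}r^{b_i}.
\end{align}
\end{theorem}

\section{Corollaries and Discussions}
We first relate Theorem~\ref{t2} to the earlier schemes. In the scheme of \cite{nau}, consider the sums downloaded from one server that contain no message after $W_b$, and contain exactly a prescribed $s$ of the $k$ tied messages. Their number is the quantity $x$ in \eqref{main}. Theorem~\ref{t2} says that every linear scheme, whatever its form, pays for the rounding of each of these $\binom ks$ numbers. For equal lengths, $b=K$ and $k=K-1$, the numbers $x$ are integers for all $s$ exactly when $L$ is a multiple of the minimum length in \cite{zx}. At most other lengths the excess is large, as the next corollary shows. Its proof is in Section~\ref{finish}.

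\begin{corollary}\label{c1}
Let $T>N/2$ and $\epsilon>0$. Outside a set of $L$ of density at most $2\epsilon+r^{K-2}/N$, we have $\gamma(L,\dots,L)\ge c\epsilon K^{-9/2}(2r)^K$.
\end{corollary}

By Theorem~\ref{t3}, large classes are responsible for the exponential excess. However, the lengths do not have to be exactly equal.

\begin{corollary}
If $L\le L_K$ and $L_1\le L+w$, then $\gamma(\bL)\ge\gamma(L,\dots,L)-w/(1-r)$.
\end{corollary}

Indeed, a scheme for $\bL$ serves messages of length $L$ after zero padding, and the two values of $D_0$ differ by at most $w/(1-r)$. For instance, the choice $e_K=\lceil L/N\rceil$, $e_i=\lceil re_{i+1}\rceil$ defines such lengths with $w\le NK$ and with all $d_i$ integers. Hence, for $T>N/2$, the excess can be exponential even when every intermediate bound $Nd_i$ in the converse of \cite{nau} is a multiple of $N$.

Finally, we compare with the rate $1-r$ scheme of \cite{fghk}, whose excess for equal lengths is at most $Lr^K/(1-r)+N$. Let $H_2$ be the binary entropy function.

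\begin{corollary}
If $T>N/2$ and $L\le c\,2^{KH_2(r)}$, then $\gamma(L,\dots,L)\ge cK^{-9/2}Lr^K$.
\end{corollary}

To see this, take $b=K$, $k=K-1$ and $s=\lceil(1-r)k\rceil$ in \eqref{main}. Then $x=O(L2^{-KH_2(r)})$, so $x\le1/2$ and $\|x\|=x$ when $c$ is small. Stirling's formula gives $\binom ksx=\Omega(L/\sqrt k)$. Since $2^{H_2(r)}>1/r$, there is an exponentially wide range of lengths, starting at $r^{-K}$, in which the excess of \cite{fghk} is optimal among linear schemes up to a polynomial factor.

\section{Achievable Scheme}
We keep the $s$-sum structure of \cite{c_tpir,nau}, but we do not require exact ratios between the numbers of sums. Throughout this section, $q\ge q_0$.

\subsection{Arbitrary Numbers of Sums}
\begin{lemma}\label{scheme}
Let $x_\sigma\ge0$, $\emptyset\ne\sigma\subseteq[K]$, be integers, and put $f_j=\sum_{\sigma\ni j}x_\sigma$ and
\begin{align}\label{ell}
\ell_j=Nx_{\{j\}}+\sum_{\emptyset\ne\tau\not\ni j}\min\big\{Nx_{\tau\cup\{j\}},\,(N-T)(x_\tau+x_{\tau\cup\{j\}})\big\}.
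\end{align}
If $Tf_j\le L_j\le\ell_j$ for all $j$, then there is a linear scheme in which each server returns $\sum_\sigma x_\sigma$ symbols.
\end{lemma}

We use a standard fact. Given at most $q-1$ linear maps $\phi_i$ on a space $M$, there is a linear $G:\F_q^t\to M$ such that every $\phi_iG$ has rank $\min\{t,\mathrm{rank}\,\phi_i\}$. Indeed, each condition is implied by the nonvanishing of a minor, which is a nonzero polynomial of degree at most one in each entry of $G$. The product of these minors has degree less than $q$ in each entry, so it is nonzero at some point.

Give each server $x_\sigma$ answer positions of type $\sigma$. Let $M_j$ be the coordinate space of the $Nf_j$ positions, at all servers, whose type contains $j$. To retrieve $W_\theta$, the user proceeds as follows.
\begin{itemize}
\item Step 1 (Interference): For each nonempty $\tau\not\ni\theta$, let $t_\tau=x_\tau+x_{\tau\cup\{\theta\}}$. On the $Nt_\tau$ positions of these two types, choose a code $\mathcal C_\tau$ of dimension $Tt_\tau$ with two properties. It projects bijectively onto the positions of any $T$ servers, and its projection on the positions of type $\tau$ has rank $\min\{Tt_\tau,Nx_\tau\}$. These are $\binom NT+1$ rank conditions. Put $I=\bigoplus_\tau\mathcal C_\tau$, and $V_j=\bigoplus_{\tau\ni j}\mathcal C_\tau\subseteq M_j$ for $j\ne\theta$.
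\item Step 2 (Desired symbols): Since $\dim(\mathcal C_\tau\cap M_\theta)=(Tt_\tau-Nx_\tau)^+$, the space $(M_\theta+I)/I$ has dimension $\ell_\theta$. As $Tf_\theta\le L_\theta\le\ell_\theta$, the same fact gives a subspace $V_\theta\subseteq M_\theta$ of dimension $L_\theta$ with $V_\theta\cap I=0$, which projects onto the positions of $M_\theta$ at any $T$ servers.
\item Step 3 (Queries): Choose independent, uniformly random linear surjections $G_j:\F_q^{L_j}\to V_j$. Send each server its rows of $G_1,\dots,G_K$.
\end{itemize}
Modulo $I$, the answer vector equals $G_\theta W_\theta$, which determines $W_\theta$. Privacy is verified in Section~\ref{privacy}, and this completes the proof of Lemma~\ref{scheme}.

\subsection{Equal Lengths}\label{equal}
Put $m=(N-T)/T$ and $R=\max\{2,1/r\}$, so that $1+m=1/r$ and $Rr=\max\{2r,1\}$.

\begin{lemma}\label{round}
For $k\ge1$ and $L\ge CR^k$, there are positive integers $y_1,\dots,y_k$ with $y_{s+1}\ge my_s$ and $y_1=Lr^k/T+O((Rr)^k)$, such that $z=\sum_s\binom ksy_s$ and $f=\sum_s\binom{k-1}{s-1}y_s$ satisfy
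\begin{align}
(N-T)z+Ty_1\ge L,\qquad f\le\frac LN+O(R^k),\qquad Nz\le L\frac{1-r^k}{1-r}+O\big((Rr)^k\big).
\end{align}
\end{lemma}
\begin{IEEEproof}
For $k=1$, take $y_1=\lceil L/N\rceil$. For $k\ge2$, start with $y_{s+1}=\lceil my_s\rceil$. The unrounded values $m^{s-1}y_1$ would give totals $z^\circ$ and $f^\circ$ with
\begin{align}
(N-T)z^\circ+Ty_1=Ty_1r^{-k},\qquad f^\circ=y_1r^{1-k}.
\end{align}
The error $y_s-m^{s-1}y_1$ lies between $0$ and $1+m+\dots+m^{s-2}$, and it is zero if $m=1$. Hence $z-z^\circ\le E$, for some $E=O(R^k)$ that does not depend on $y_1$.

Choose $y_1=\lfloor(L-NE)r^k/T\rfloor$, which is positive for large $C$. Then $(N-T)z+Ty_1\le L$. Increase $y_k$ by the least amount that makes this quantity at least $L$. Now $(N-T)z\le L+N-Ty_1$, which gives the bound on $Nz$. It also gives $z-z^\circ=O(R^k)$. Therefore, $f\le f^\circ+z-z^\circ\le L/N+O(R^k)$.
\end{IEEEproof}

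For $k$ messages of length $L\ge CR^k$, apply Lemma~\ref{scheme} with $x_\sigma=y_{|\sigma|}$. Every minimum in \eqref{ell} equals its second term, so $\ell_j=(N-T)z+Ty_1\ge L$. Also, $Tf\le rL+O(R^k)\le L$ for large $C$. The excess is $O((Rr)^k)$.

For $L<CR^k$, use the scheme of \cite{fghk} on blocks of $N-T$ symbols. Each server returns one symbol per block. The column of coefficients of each message symbol is an independent uniform word of an $[N,T]$ Reed--Solomon code. To the $N-T$ desired columns, the user adds a basis of a complement of the code, and decodes by reducing modulo the code. The download is $N\lceil L/(N-T)\rceil$, so the excess is at most $Lr^k/(1-r)+N=O((Rr)^k)$ again.

\subsection{Arbitrary Lengths}
We use the layers that are implicit in \cite{sem,nau}. Layer $j$ consists of $L_j-L_{j+1}$ symbols from each of $W_1,\dots,W_j$, where $L_{K+1}=0$. The user runs the scheme of Section~\ref{equal} independently on each nonempty layer, and requests index $1$ in layer $j$ if $\theta>j$. Since
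\begin{align}
\sum_{j=1}^K(L_j-L_{j+1})\frac{1-r^j}{1-r}=D_0(\bL),
\end{align}
the excess is $O(\sum_{i=1}^g(Rr)^{b_i})$. This proves both upper bounds in Theorem~\ref{t1}.

\subsection{Separated Classes}
For Theorem~\ref{t3}, we treat the classes in the order $i=g,\dots,1$. Let $Z_i$ be the number of positions per server created for classes $i,\dots,g$, with $Z_{g+1}=0$. Apply Lemma~\ref{round} with $k=k_i$ and $L=L_{b_i}-(N-T)Z_{i+1}$ to get $y^{(i)}_s$, $z^{(i)}$ and $f^{(i)}$. For every nonempty subset $\sigma$ of class $i$, create $y^{(i)}_{|\sigma|}$ positions of type $[b_{i-1}]\cup\sigma$.

For fixed $N$ and $K$, as $\rho\to\infty$, downward induction on $i$ gives $Z_{i+1}/L_{b_i}\to0$ and $y_1^{(i)}/L_{b_i}\to r^{k_i}/T$, uniformly in $\bL$. Also, $y^{(i)}_{k_i}\ge m^{k_i-1}y^{(i)}_1$. Thus, for large $\rho$, Lemma~\ref{round} is applicable at each stage, and
\begin{align}\label{sep}
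T(f^{(i)}+Z_{i+1})\le L_{b_i},\qquad (N-T)y^{(i-1)}_{k_{i-1}}\ge Ty_1^{(i)}\quad\text{(the latter for }i>1).
\end{align}
Let $j$ be in class $i$. The first inequality says that $Tf_j\le L_j$. In \eqref{ell}, the types of later classes contribute at least $(N-T)Z_{i+1}$. The type $[b_{i-1}]\cup\{j\}$ contributes $Ny_1^{(i)}$, by \eqref{sep} if $i>1$ and directly if $i=1$. The other types of class $i$ contribute $(N-T)(z^{(i)}-y_1^{(i)})$. Hence $\ell_j\ge L_j$, and Lemma~\ref{scheme} applies. Finally, Lemma~\ref{round} gives
\begin{align}
NZ_i\le L_{b_i}\frac{1-r^{k_i}}{1-r}+r^{k_i}NZ_{i+1}+O\big((2r)^{k_i}\big).
\end{align}
Iterating yields $NZ_1\le D_0(\bL)+O(\sum_i2^{k_i}r^{b_i})$, which proves the upper bound in Theorem~\ref{t3}.

\section{Illustrative Examples}
\subsection{Example 1}
Let $N=5$, $T=2$ and $K=4$, with all lengths equal to $101$. Take $(y_1,y_2,y_3,y_4)=(1,2,3,5)$. Then $z=33$, $f=21$ and $\ell_j=101$. The download is $165$, while $D_0=164.024$. Padding to the length $125$ of \cite{zx} costs $203$ symbols, and padding to $N^K=625$ costs $1015$.

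\subsection{Example 2}
Let $N=3$, $T=2$ and $\bL=(20,9,9)$. Take $x_{\{1\}}=5$, $x_{\{1,2\}}=x_{\{1,3\}}=2$ and $x_{\{1,2,3\}}=1$. Then $(f_1,f_2,f_3)=(10,3,3)$ and $(\ell_1,\ell_2,\ell_3)=(20,9,9)$. The download is $30=D_0$, although the formula of \cite{nau} asks for $4/3$ singletons of $W_3$ per server.

\subsection{Example 3}
Let $N=3$, $T=2$ and $K=2s+1$, with equal lengths $L$. For $b=K$ and $k=2s$, we have $x=(2/9)^sL$ in \eqref{main}. Let $L$ be congruent modulo $9^s$ to an integer nearest to $\frac12(9/2)^s$. Then $\|x\|\ge1/3$, and the excess is $\Omega(K^{-9/2}(4/3)^K)$ however large $L$ is. With a fourth server and $q\ge8$, the excess for equal lengths is bounded by a constant.

\section{Privacy Proof}\label{privacy}
Fix $\ct$. In the scheme of Lemma~\ref{scheme}, every $V_j$ projects onto the $Tf_j$ positions of $M_j$ at $\ct$, whether or not $j=\theta$. The corresponding rows of $G_j$ therefore form a surjection $\F_q^{L_j}\to\F_q^{Tf_j}$, and the other rows at $\ct$ are zero. The distribution of this surjection is invariant under $GL_{L_j}(\F_q)$, which acts transitively on such surjections. It is thus uniform. Since the $G_j$ are independent, the view of $\ct$ does not depend on $\theta$.

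In the scheme for short lengths, any $T$ entries of each column are uniform, whatever vector was added. Finally, different blocks and layers use independent randomness, so their joint view is also independent of $\theta$.

\section{Converse Proof}
Let $T\ge2$, and fix a linear scheme with $\E[D]=D_0+\gamma<\infty$. It suffices to prove \eqref{main} for this $\gamma$. We write $\E_\theta$ for expectation when $W_\theta$ is requested. By privacy, the subscript can be dropped for any quantity determined by the queries of $T$ fixed servers.

We start with the definitions. Let $U_{n,j}$ be the column space of $G_{n,j}$. Let $V_j\subseteq\bigoplus_nU_{n,j}$ be the column space of the matrix obtained by stacking $G_{1,j},\dots,G_{N,j}$. For a set $S$ of messages and a set $\mathcal A$ of servers, put
\begin{align}
V_S=\sum_{j\in S}V_j,\qquad U_{n,S}=\sum_{j\in S}U_{n,j},\qquad U_{\mathcal A,S}=\bigoplus_{n\in\mathcal A}U_{n,S},
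\end{align}
and let $\pr_{\mathcal A}$ be the projection on the servers in $\mathcal A$. Decodability means that $\dim V_\theta=L_\theta$ and $V_\theta\cap V_{[K]\setminus\{\theta\}}=0$ almost surely. Define the nonnegative defects
\begin{align}
\alpha(S)&=\dim U_{[N],S}-\dim V_S,\\
\alpha_\ct(S)&=\dim U_{\ct,S}-\dim\pr_\ct V_S\le\alpha(S),\\
\beta_\ct(S)&=\dim V_S-\dim\pr_\ct V_S .
\end{align}

\subsection{The Excess Bounds the Defects}
The first lemma is a quantitative form of the equality conditions studied in \cite{zx,tsc,dpkk}. Let $S_i=\{i,\dots,K\}$ and $\varepsilon_i=\E_i[\alpha(S_i)+\sum_\ct\beta_\ct(S_{i+1})]$, with $\varepsilon_{K+1}=0$.

\begin{lemma}\label{slack}
We have $\sum_ir^i\varepsilon_i=O(\gamma)$. Moreover, $\E|\dim U_{n,S_i}-d_i|=O(\gamma r^{-i})$ for all $n$ and $2\le i\le K+1$.
\end{lemma}
\begin{IEEEproof}
Let $v_i=\E_i\dim V_{S_i}$, and let $\eta_i$ be the average over $\ct$ of $\E\dim\pr_\ct V_{S_i}$. By the definitions and decodability,
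\begin{align}
\E[D]\ge v_1+\E_1\alpha(S_1),\qquad v_i=L_i+\eta_{i+1}+\binom NT^{-1}\sum_\ct\E_i\beta_\ct(S_{i+1}).
\end{align}
By submodularity of rank, the average of $\dim\pr_{\mathcal A}V_{S_i}$ over sets $\mathcal A$ of a given size is concave in that size. Interpolating between sizes $1$ and $N$ gives
\begin{align}
\eta_i\ge rv_i+\frac{N-T}{N(N-1)}\E_i\alpha(S_i).
\end{align}
Chaining these relations gives $\E[D]\ge D_0+c\sum_ir^i\varepsilon_i$, which is the first claim.

Next, put $t_{n,i}=\dim U_{n,S_i}$ and let $2\le i\le K$. We have
\begin{align}\label{sumT}
\sum_{n\in\ct}t_{n,i}=\dim V_{S_i}+\alpha_\ct(S_i)-\beta_\ct(S_i),
\end{align}
and $\E\alpha_\ct(S_i)\le\varepsilon_i$ under every request. Under request $i-1$, subtract two instances of \eqref{sumT} whose sets differ in one server. This gives $\E|t_{n,i}-t_{n',i}|\le\varepsilon_{i-1}+2\varepsilon_i$. Since $T\ge2$, this bound holds under every request.

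Under request $i$, we have $\sum_nt_{n,i}=L_i+\dim V_{S_{i+1}}+\alpha(S_i)$. Substituting \eqref{sumT} for $S_{i+1}$, and using the bound on differences, we get
\begin{align}
\E\big|t_{n,i}-L_i/N-rt_{n,i+1}\big|=O(\varepsilon_{i-1}+\varepsilon_i+\varepsilon_{i+1}).
\end{align}
The left side involves one server, so it does not depend on the request. As $d_i=L_i/N+rd_{i+1}$ and $t_{n,K+1}=0$, iterating and applying the first claim proves the second.
\end{IEEEproof}

Now let $J=\{b-k+1,\dots,b\}$, $B=S_{b+1}$ and $\Gamma=\gamma r^{-b}$. The messages in $J$ have equal lengths, so Lemma~\ref{slack} applies to every ordering of $J$.

We remove the messages in $B$. Divide the answer space of server $n$ by $U_{n,B}$, and mark images, and their defects, with a bar. For $S\subseteq J$,
\begin{align}\label{bars}
\bar\alpha(S)\le\alpha(S\cup B),\qquad\bar\alpha_\ct(S)\le\alpha_\ct(S\cup B),\qquad\bar\beta_\ct(S)\le\beta_\ct(S\cup B)+\alpha_\ct(B).
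\end{align}
The first two hold because quotients do not increase codimension. For the third, the kernel of $\pr_\ct$ on $\bar V_S$ is the image of $\{y\in V_{S\cup B}:\pr_\ct y\in U_{\ct,B}\}$. This space has dimension at most $\beta_\ct(S\cup B)+\dim U_{\ct,B}$. It contains $V_B$, whose image is zero and whose dimension is at least $\dim U_{\ct,B}-\alpha_\ct(B)$.

Under a request $\theta\in J$, we also have
\begin{align}\label{meet}
\dim(\bar V_\theta\cap\bar V_{J\setminus\{\theta\}})\le\alpha(\{\theta\}\cup B).
\end{align}
Indeed, $U_{[N],B}\cap(V_\theta+V_B)=(U_{[N],B}\cap V_\theta)\oplus V_B$ has codimension at most $\alpha(\{\theta\}\cup B)$ in $U_{[N],B}$. Modulo this subspace, $V_\theta$ and $V_{(J\setminus\{\theta\})\cup B}$ still intersect trivially. Dividing by one more dimension increases the dimension of their intersection by at most one.

Replace $\bar V_\theta$ by a complement in it of the intersection in \eqref{meet}. This increases each $\bar\alpha(S)$ by at most the right side of \eqref{meet}. From now on we drop the bars, relabel $J$ as $[k]$, and give message $b-k$ the label $0$. The spaces $U_{n,j}$ still depend only on the query of server $n$. Lemma~\ref{slack}, \eqref{bars} and \eqref{meet} give the following properties.
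\begin{itemize}
\item[(P1)] For $\theta\in\{0\}\cup[k]$ and $j\in[k]\setminus\{\theta\}$, both $\E_\theta\alpha_\ct(\{j\})$ and $\E_\theta\beta_\ct([k]\setminus\{\theta\})$ are $O(\Gamma)$.
\item[(P2)] Under a request $\theta\in[k]$, we have $V_\theta\cap V_{[k]\setminus\{\theta\}}=0$, and $\E_\theta\alpha(S)=O(\Gamma)$ whenever $\theta\in S\subseteq[k]$.
\item[(P3)] For $j\in[k]$, both $\E|\dim U_{n,j}-e_b|$ and $\E(\dim U_{n,[k]}-e_b/(1-r))^+$ are $O(\Gamma)$.
\end{itemize}
For (P3), we used $d_{b-k+1}-d_{b+1}=e_b(1+r+\dots+r^{k-1})\le e_b/(1-r)$.

\subsection{The Queries Have an Approximate Product Structure}
An \emph{arrangement} $\bX=(M;X_1,\dots,X_k)$ is a finite-dimensional ambient space $M$ with $k$ subspaces. We write $t\bX$ for the direct sum of $t$ copies. For subspaces, put $\partial(X,Y)=\dim(X+Y)-\dim(X\cap Y)$. For arrangements, let $\delta(\bX,\bX')$ be the minimum of $\sum_j\partial(X_j,X'_j)$ over all embeddings of $M$ and $M'$ in a common space.

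Enlarging an ambient space does not change $\delta$. If $\dim M=\dim M'$, the minimum is attained with $M=M'$, because an isomorphism $M\to M'$ that fixes $M\cap M'$ increases no $\partial(X_j,X'_j)$. It follows that $\delta$ satisfies the triangle inequality. It is also subadditive under direct sums. If a linear map $\phi$ has a kernel of dimension at most $\kappa$ on $\sum_jX_j$, then
\begin{align}\label{kernel}
\delta(\bX,\phi\bX)\le2k\kappa,
\end{align}
as is seen by identifying a complement of the kernel with its image.

Let $\bX^{\theta,0}$ and $\bX^{\theta,1}$ be obtained by replacing $X_\theta$ with $0$ and with $M$, respectively. Embedding the smaller ambient space in the larger one gives
\begin{align}\label{fill}
\delta(\bX^{\theta,1},\bX'^{\theta,1})-|\dim M-\dim M'|\le\delta(\bX^{\theta,0},\bX'^{\theta,0})\le\delta(\bX,\bX').
\end{align}
Finally, define $\ce_\theta\bX=T\bX^{\theta,0}\oplus(N-T)\bX^{\theta,1}$.

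Server $n$ has the arrangement $\bU_n=(U_{n,[k]};U_{n,1},\dots,U_{n,k})$. Let $\bX$ be $(N-T)\bU_1$, with its ambient space enlarged to dimension
\begin{align}
p=\max\{N\dim U_{1,k},\ (N-T)\dim U_{1,[k]}\}.
\end{align}
It depends only on the query of server $1$, and $\E|p-Ne_b|=O(\Gamma)$ by (P3).

\begin{lemma}\label{swap}
For every $\theta\in[k]$, we have $\E\,\delta(N\bX,\ce_\theta\bX)=O(k\Gamma)$.
\end{lemma}
\begin{IEEEproof}
Write $\approx$ when the expected distance is $O(k\Gamma)$.

First consider request $0$. Given $n\ne1$, choose a set $\mathcal A$ of $T-1$ servers that avoids $1$ and $n$. Put $V'_j=V_j\cap\ker\pr_{\mathcal A}$ and $\ct=\mathcal A\cup\{n\}$. On $\sum_jV'_j$, the map $\pr_n$ has a kernel of dimension at most $\beta_\ct([k])$. It sends $V'_j$ to a subspace of $U_{n,j}$ of codimension at most $\alpha_\ct(\{j\})$. By (P1) and \eqref{kernel}, $(V'_j)_j\approx\bU_n$. The same holds with $1$ in place of $n$. Hence
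\begin{align}\label{same}
\bU_n\approx\bU_1 .
\end{align}
This distance involves only two queries, so \eqref{same} holds under every request.

Now consider request $\theta$. Fix $\ct$ and let $S=[k]\setminus\{\theta\}$. By (P2), there is a projection $P:U_{[N],[k]}\to V_\theta$ that vanishes on $V_S$. Define
\begin{align}
\phi(y)=\big(\pr_\ct(y-Py),\,Py\big).
\end{align}
On $V_\theta\oplus V_S$, its kernel has dimension $\beta_\ct(S)$. Its whole kernel therefore has dimension at most $\kappa=\beta_\ct(S)+\alpha([k])$, and $\E_\theta\kappa=O(\Gamma)$.

The space $\phi U_{[N],\theta}$ contains $0\oplus V_\theta$ with codimension at most $\alpha(\{\theta\})$. For $j\in S$, put $Y_j=U_{[N]\setminus\ct,j}$ and $Y'_j=Y_j\cap(V_j+V_\theta)$. Then $V_j+Y_j$ has codimension $\alpha_\ct(\{j\})$ in $U_{[N],j}$, and $Y'_j$ has codimension at most $\alpha(\{j,\theta\})$ in $Y_j$. For $y\in Y'_j$ we have $y-Py\in V_j$, so
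\begin{align}
\phi(V_j+Y'_j)=\pr_\ct V_j\oplus PY'_j .
\end{align}
This subspace has codimension at most $\alpha_\ct(\{j\})+\alpha(\{j,\theta\})$ in both $\phi U_{[N],j}$ and $U_{\ct,j}\oplus PY_j$. Let $\bZ$ be the arrangement with ambient space $V_\theta$, with $Z_j=PY_j$ for $j\in S$, and with $Z_\theta=0$. By (P1), (P2) and \eqref{kernel}, we have shown that
\begin{align}\label{split}
\bigoplus_{n\in[N]}\bU_n\approx\Big(\bigoplus_{n\in\ct}\bU_n^{\theta,0}\Big)\oplus\bZ^{\theta,1}.
\end{align}

If $y\in\sum_{j\in S}Y_j$ and $Py=0$, then $\phi(y)=0$. So the kernel of $P$ on this sum has dimension at most $\kappa$. By \eqref{kernel} and \eqref{same}, $\bZ\approx\bigoplus_{n\notin\ct}\bU_n^{\theta,0}\approx\bX^{\theta,0}$. Also, $\E_\theta|\dim V_\theta-p|=O(\Gamma)$ by (P2) and (P3). Thus, \eqref{fill} gives $\bZ^{\theta,1}\approx\bX^{\theta,1}$.

Using \eqref{same} again, \eqref{split} becomes $N\bU_1\approx T\bU_1^{\theta,0}\oplus\bX^{\theta,1}$. Taking $N-T$ copies gives $N\bX\approx\ce_\theta\bX$. This distance involves only server $1$, so its expectation does not depend on the request.
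\end{IEEEproof}

By Lemma~\ref{swap}, we can fix one query of server $1$ for which
\begin{align}\label{fixed}
|p-Ne_b|+\sum_{\theta=1}^k\delta(N\bX,\ce_\theta\bX)=O(k^2\Gamma).
\end{align}
We replace the $k$ subspaces one at a time, in the spirit of the swapping argument in \cite{crsv}. Each $\ce_\theta$ commutes with direct sums. By \eqref{fill}, it multiplies distances by at most $N$ when the ambient dimensions agree. Comparing consecutive members of the sequence $\ce_1\cdots\ce_\theta(N^{k-\theta}\bX)$, $\theta=0,\dots,k$, gives
\begin{align}\label{hybrid}
\delta\big(h\bU_1,\ \ce_1\cdots\ce_k\bX\big)=O(hk^2\Gamma),\qquad h=(N-T)N^k .
\end{align}
In $\ce_1\cdots\ce_k\bX$, all of the original subspaces have been replaced. Its ambient space is a direct sum $\bigoplus_{\sigma\subseteq[k]}M_\sigma$, its $j$th subspace is $\bigoplus_{\sigma\ni j}M_\sigma$, and
\begin{align}\label{blocks}
\dim M_\sigma=p(N-T)^{|\sigma|}T^{k-|\sigma|}.
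\end{align}

\subsection{The Rounding Errors Add Up}
If the distance in \eqref{hybrid} were zero, every $\dim M_\sigma$ would be divisible by $h$. The next lemma bounds the total error in these divisibilities, over exponentially many $\sigma$, with only a polynomial loss.

\begin{lemma}\label{divide}
Let $M_\sigma$, $\sigma\subseteq[k]$, be independent subspaces of a finite-dimensional space, and let $X_j=\bigoplus_{\sigma\ni j}M_\sigma$. Let $\mathcal Y$ be a family of subspaces that contains $0$, is closed under sums and intersections, and has all dimensions divisible by $h$. Put $\lambda(X)=\min_{Y\in\mathcal Y}\partial(X,Y)$ and $\Delta=\sum_j\lambda(X_j)$. Then, for $1\le s\le k$,
\begin{align}
h\sum_{|\sigma|=s}\Big\|\frac{\dim M_\sigma}h\Big\|\le33k^2\Delta .
\end{align}
\end{lemma}
\begin{IEEEproof}
We have $\partial(X,Y)=2\dim(X+Y)-\dim X-\dim Y$ and $(X\cap X')+(Y\cap Y')\subseteq(X+Y)\cap(X'+Y')$. Hence
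\begin{align}\label{joint}
\partial(X+X',Y+Y')+\partial(X\cap X',Y\cap Y')\le\partial(X,Y)+\partial(X',Y').
\end{align}
In particular, $\lambda(X+X')+\lambda(X\cap X')\le\lambda(X)+\lambda(X')$.

\emph{Step 1 (Thresholds):} For $S\subseteq[k]$ and $t\ge1$, let $\Theta_{S,t}$ be the sum of the $M_\sigma$ with $|\sigma\cap S|\ge t$. Run any sorting network on $(X_j)_{j\in S}$, with the comparator $(X,X')\mapsto(X+X',X\cap X')$. Its outputs are $\Theta_{S,1},\dots,\Theta_{S,|S|}$. No comparator increases the sum of the values of $\lambda$, as in the lower bounds for comparator circuits in \cite{rprc}. Thus,
\begin{align}\label{thr}
\sum_{t\ge1}\lambda(\Theta_{S,t})\le\Delta .
\end{align}

Let $\Omega$ be the set of $s$-subsets of $[k]$. For $\cf\subseteq\Omega$, put
\begin{align}
X(\cf)=\Theta_{[k],s+1}\oplus\bigoplus_{\sigma\in\cf}M_\sigma,\qquad\mu(\cf)=\lambda(X(\cf)).
\end{align}
The set function $\mu$ is nonnegative and submodular, and $\mu(\emptyset)+\mu(\Omega)\le\Delta$ by \eqref{thr}. Let $\Omega_j$ consist of the members of $\Omega$ that contain $j$. Since $X(\Omega_j)=(X_j\cap X(\Omega))+X(\emptyset)$, we have $\mu(\Omega_j)\le2\Delta$. For the complement in $\Omega$, we use the pseudo-complement identity of \cite{berkowitz}, namely $X(\Omega_j^c)=\Theta_{[k]\setminus\{j\},s}$. It gives $\mu(\Omega_j^c)\le\Delta$.

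\emph{Step 2 (All families):} We show that
\begin{align}\label{all}
\mu(\cf)\le8k\Delta\qquad\text{for every }\cf\subseteq\Omega .
\end{align}
This step is the argument of \cite{razborov}. Partition $\Omega$ according to the value of $\sigma\cap[j]$, and let $\cg_j$ contain each part independently with probability $1/2$. Then $\E\mu(\cg_0)\le\Delta/2$. If $\cg,\cg'$ are independent copies of $\cg_{j-1}$, then both
\begin{align}
(\cg\cap\Omega_j)\cup(\cg'\cap\Omega_j^c)\qquad\text{and}\qquad(\cg\cup\Omega_j)\cap(\cg'\cup\Omega_j^c)
\end{align}
are distributed as $\cg_j$. By nonnegativity and submodularity,
\begin{align}
2\E\mu(\cg_j)&\le\E\big[\mu(\cg\cap\Omega_j)+\mu(\cg\cup\Omega_j)+\mu(\cg'\cap\Omega_j^c)+\mu(\cg'\cup\Omega_j^c)\big]\\
&\le2\E\mu(\cg_{j-1})+3\Delta .
\end{align}
So a uniformly random subset $\cg$ of $\Omega$ has $\E\mu(\cg)\le2k\Delta$. For fixed $\cf$, the symmetric difference $\cg'=\cg\triangle\cf$ is also uniform, and $\cf=(\cg\cap\cg'^c)\cup(\cg^c\cap\cg')$. This proves \eqref{all}.

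\emph{Step 3 (Monotone approximations):} We use the monotonicity of minimizers of submodular functions \cite{topkis}. By \eqref{joint}, the members of $\mathcal Y$ nearest to $X(\cf)$ are closed under intersection. Let $Y(\cf)$ be the smallest of them. If $\cf\subseteq\cf'$, then \eqref{joint} shows that $Y(\cf)\cap Y(\cf')$ is also nearest to $X(\cf)$. Hence $Y(\cf)\subseteq Y(\cf')$. Define
\begin{align}
u(\cf)=\dim\frac{X(\cf)+Y(\cf)}{Y(\cf)},\qquad v(\cf)=\dim\frac{X(\cf)+Y(\cf)}{X(\cf)}.
\end{align}
Then $u+v=\mu$ and $u(\cf)-v(\cf)=\dim X(\cf)-\dim Y(\cf)$. We claim that
\begin{align}\label{self}
\sum_{\sigma\in\cf}\big(u(\cf)-u(\cf\setminus\{\sigma\})\big)^+\le u(\cf),\qquad
\sum_{\sigma\in\Omega\setminus\cf}\big(v(\cf)-v(\cf\cup\{\sigma\})\big)^+\le v(\cf).
\end{align}
For the first, let $\psi(\cg)$ be the dimension of $X(\cg)$ modulo the fixed space $Y(\cf)$. This function is monotone and submodular, so $\sum_{\sigma\in\cf}(\psi(\cf)-\psi(\cf\setminus\{\sigma\}))\le\psi(\cf)=u(\cf)$. Since $Y$ is monotone, $u(\cf\setminus\{\sigma\})\ge\psi(\cf\setminus\{\sigma\})$.

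For the second, use a tilde for images modulo $X(\cf)$. The space $\tilde Y(\cf)$ has dimension $v(\cf)$. Since $Y$ is monotone, $v(\cf\cup\{\sigma\})\ge v(\cf)-\dim(\tilde Y(\cf)\cap\tilde M_\sigma)$. The spaces $\tilde M_\sigma$, $\sigma\in\Omega\setminus\cf$, are independent, so the dimensions of these intersections sum to at most $v(\cf)$.

\emph{Step 4 (A random chain):} List $\Omega$ in a uniformly random order $\sigma_1,\dots,\sigma_w$. Let $u_i$ and $v_i$ be the values of $u$ and $v$ at $\cf_i=\{\sigma_1,\dots,\sigma_i\}$. Then
\begin{align}\label{cong}
\zeta_i:=(u_i-u_{i-1})+(v_{i-1}-v_i)\equiv\dim M_{\sigma_i}\pmod h .
\end{align}
Given $\cf_i$, the element $\sigma_i$ is uniform in $\cf_i$. Given $\cf_{i-1}$, it is uniform in $\Omega\setminus\cf_{i-1}$. By \eqref{all} and \eqref{self},
\begin{align}
\E\zeta_i^+\le8k\Delta\Big(\frac1i+\frac1{w-i+1}\Big).
\end{align}
As $w\le2^{k-1}$, we have $\sum_{i\le w}1/i\le k$. Also, $|\sum_i\zeta_i|\le\mu(\emptyset)+\mu(\Omega)\le\Delta$. Therefore,
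\begin{align}
\E\sum_i|\zeta_i|=\E\Big[2\sum_i\zeta_i^+-\sum_i\zeta_i\Big]\le32k^2\Delta+\Delta .
\end{align}
By \eqref{cong}, $|\zeta_i|\ge h\|\dim M_{\sigma_i}/h\|$, and the lemma follows.
\end{IEEEproof}

\subsection{Completing the Lower Bounds}\label{finish}
Embed the two arrangements in \eqref{hybrid} optimally in a common space. Let $\mathcal Y$ consist of the spaces $Y^{\oplus h}$, where $Y$ ranges over the subspaces of $U_{1,[k]}$. This family satisfies the assumptions of Lemma~\ref{divide} and contains the subspaces of $h\bU_1$. Hence $\Delta=O(hk^2\Gamma)$. By \eqref{blocks} and Lemma~\ref{divide},
\begin{align}
\binom ks\Big\|\frac pN(1-r)^{s-1}r^{k-s}\Big\|=O(k^4\Gamma).
\end{align}
Since $\binom ks(1-r)^sr^{k-s}\le1$, replacing $p/N$ by $e_b$ changes the left side by at most $|p-Ne_b|/(N-T)$. This is $O(k^2\Gamma)$ by \eqref{fixed}. Thus, $\binom ks\|x\|=O(k^4\gamma r^{-b})$, which proves Theorem~\ref{t2}.

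Now let $T>N/2$, which implies $T\ge2$ and $N\ge3$. With $s=\lceil k/2\rceil$, Theorem~\ref{t2} gives
\begin{align}\label{middle}
\gamma(\bL)\ge ck^{-9/2}\,2^kr^b\|x\| .
\end{align}
Fix $L_{b+1},\dots,L_K$. Then $x$ is an affine function of the common length $L_b$, with rational slope $\xi=(1-r)^{s-1}r^{k-s}/N\le r^{k-1}/N$. Modulo one, it cycles through at least $1/\xi$ equally spaced points. The values of $L_b$ with $\|x\|<\epsilon$ therefore have density at most $2\epsilon+\xi$. In particular, $\|x\|\ge1/4$ for arbitrarily large $L_b$. Taking $b=K$ and $k=K-1$ proves Corollary~\ref{c1} and the lower bound in Theorem~\ref{t1}.

For Theorem~\ref{t3}, choose a class $i$ with $b_i\ge2$ and $2^{k_i}r^{b_i}\ge\Phi/2$. Such a class exists: if $b_1=1$, the first term in $\Phi$ is $2r$ and the second is at least $r$. Take $b=b_i$ and $k=\min\{k_i,b_i-1\}\ge k_i-1$. Fix the lengths of the later classes, then choose $L_b$ with $\|x\|\ge1/4$, and then choose the lengths of the earlier classes, each large enough for $\rho$-separation. Then \eqref{middle} gives $\gamma(\bL)\ge cK^{-9/2}\Phi$.

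\end{document}
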